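# The Critical Update Interval for Real-Time Tracking of Quadratic Costs With Drifting Curvature

Claude

*Autonomous unpublished manuscript*

***Abstract*—Real-time quasi-Newton methods for optimal power flow track well if their Hessian estimates stay accurate. We determine how often measurements must be taken when the Hessian has to be learned while it drifts. We consider deterministic algorithms that measure exact gradients, at points of their choice, of an unconstrained convex quadratic cost in $n$ variables. In each step the Hessian changes by a factor of at most $e^{\pm\delta}$, and the minimizer moves by at most one unit. Movement and error are measured in the norm of the current Hessian, and no condition number bound is assumed. With one gradient per step and $\delta=\alpha\ln n/n$, the optimal worst-case error is $n^{\alpha+o(1)}$ for $\alpha\le1$ and $n^{(1+\alpha)/2+o(1)}$ for $1\le\alpha<3$. For $\alpha>3$ and large $n$ it is infinite. With two gradients of the same cost per step, it is always finite but still exponential in $n\delta$. The upper bounds use a cyclic BFGS update whose Hessian estimate is exactly minimax optimal.**

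***Index Terms*—Time-varying optimization, quasi-Newton method, oracle complexity, real-time optimal power flow.**

## I. Introduction

Real-time optimal power flow (OPF) replaces a fully converged computation by a stream of cheap corrections based on measurements. Tang, Dvijotham and Low [1] showed that one quasi-Newton correction per period tracks the optimal operation, provided that the Hessian estimate is accurate enough. They noted that this hypothesis is hard to check and that their implementation can lose track when the update interval is lengthened. They suggested better Hessian estimation as a remedy. This raises a basic question: how long can the interval be before no method of estimation helps?

Several lines of work bear on this question. Reference [2] gave tracking guarantees for a first-order OPF controller; [3] proved matching tracking bounds of order $\sqrt\kappa$ for condition number $\kappa$, with a lower bound for linear-span methods in infinite dimension; [4] bounded the convergence rates of linear time-invariant methods; [5] analyzed online Newton steps with exact Hessians; [6] proved affine-invariant rates for BFGS on a fixed function; [7] and [8] amortized the cost of updating a preconditioner along an interior-point path; [9] found a sharp tracking radius for diagonal metrics; [10] and [11] proved query lower bounds for a single linear system. In control, related limits are known for the identification of slowly varying systems [12] and for feedback under nonlinear uncertainty [13]. To our knowledge, the sampling rate needed for tracking independently of the condition number has not been determined.

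In this paper, we determine that rate for deterministic gradient-based algorithms on unconstrained quadratic costs. Suppose that the curvature changes at relative rate at most $\nu$ and that one gradient is measured every $h$ seconds. The best possible amplification of the minimizer's drift stays bounded as $n$ grows exactly when $n\nu h$ stays bounded. Beyond this it grows exponentially in $n\nu h$, until the critical interval

$$h^*=(3+o(1))\,\frac{\ln n}{n\nu}.$$

Past $h^*$, every such algorithm has an instance on which its cost gap is unbounded, even though the minimizer moves only once. We also obtain a guarantee for the constrained, non-quadratic update of [1], in which the hypothesis on the Hessian estimate is replaced by a bound on the variation of the true Hessians.

## II. Model and Formulation

### A. Cost Model

Near a nondegenerate optimum with a fixed set of active bounds, the penalized OPF objective of [1] is approximately quadratic in the free variables. We study this local model:

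$$f_t(x)=\tfrac12\|x-z_t\|_{H_t}^2,\qquad x\in\mathbb R^n,\quad t=1,2,\dots, \tag{1}$$

where $H_t\succ0$ and $\|x\|_H=(x^THx)^{1/2}$. The data satisfy

$$e^{-\delta}H_{t-1}\preceq H_t\preceq e^{\delta}H_{t-1},\qquad \|z_t-z_{t-1}\|_{H_t}\le1. \tag{2}$$

Thus $\delta=\nu h$. A drift bound other than $1$ merely rescales all errors. A reset at time $0$ reveals $H_0$ and $z_0$. The model is affine invariant, so we take $H_0=I$ and $z_0=0$.

By (2), a point $x$ that is held for $j\le1/\delta$ steps satisfies

$$\|x-z_{t+j}\|_{H_{t+j}}\le2\big(\|x-z_t\|_{H_t}+j\big). \tag{3}$$

### B. Problem Formulation

At time $t$, an algorithm queries $\nabla f_t$ at $q$ adaptively chosen points and then outputs an operation $\hat x_t$. It knows $n$ and $\delta$. Its choices are deterministic Borel functions of its past observations, with no limit on memory or computation. The query points need not be near the operation. We study

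$$\mathcal E_q(n,\delta)=\inf_{\text{algorithms}}\ \sup_{\text{instances of (2)}}\ \sup_{t\ge1}\ \|\hat x_t-z_t\|_{H_t}.$$

The squared error is twice the cost gap, and $\mathcal E_q$ is nondecreasing in $\delta$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on parameters declared fixed, but never on $n$ or on time.

## III. Tracking Performance

**Theorem 1.** Fix $\alpha>0$ and let $\delta=\alpha\ln n/n$. As $n\to\infty$,

$$\mathcal E_1(n,\delta)=\begin{cases}n^{\alpha+o(1)},&\alpha\le1,\\ n^{(1+\alpha)/2+o(1)},&1\le\alpha<3.\end{cases}$$

If $\alpha>3$, then $\mathcal E_1(n,\delta)=\infty$ for all large $n$. In that case every algorithm has an instance on which $z_t$ changes only once and the error grows exponentially along an arithmetic progression of times.

**Theorem 2.**

1) Fix $\alpha<1$. For large $n$ and $n\delta\le\alpha\ln n$,
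$$\mathcal E_1(n,\delta)\le C(1+n\delta)e^{n\delta}.$$
If $n\delta$ also exceeds a suitable constant, then $\mathcal E_1(n,\delta)\ge c\,e^{n\delta}/\sqrt{n\delta}$.

2) Fix $q\ge2$. Then $\mathcal E_q(n,\delta)\le ne^{n\delta/2}$ for all $n$ and $\delta$. When $n$ and $n\delta$ exceed suitable constants, $c\,n\delta\le\ln\mathcal E_q(n,\delta)\le C\,n\delta$.

The proofs are given in the Appendices.

The transition in Theorem 1 is abrupt. The optimal error is about $n^2$ just below the critical interval and infinite just above it. The constant $3$ comes from three effects:

1) A sweep through $n$ directions gives $n$ linear equations for the minimizer. Each combines measurements taken at different times, so each has relative error about $\delta$. Together they have error about $\delta\sqrt n$.
2) Growth of the curvature during the sweep magnifies this error by up to $e^{n\delta/2}$.
3) About $1/\delta$ accelerated gradient steps can be taken before the cost changes appreciably. They gain a factor of about $\delta$.

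The resulting loop gain is $\delta^2\sqrt n\,e^{n\delta/2}=n^{(\alpha-3)/2+o(1)}$. Two gradients of the same cost, as used in [1], make the equations exact. This removes the blow-up but not the exponential growth.

The curvature in the divergent instance is unbounded over time. If that instance is frozen at a suitable time $T$, all Hessian eigenvalues lie in $[1/\kappa,\kappa]$ with $\kappa=e^{\delta T}$, and the error still reaches $\kappa^c$ times a factor independent of $T$. For bounded curvature, therefore, no guarantee past the critical interval can be independent of the curvature range.

## IV. Algorithms Attaining the Bounds

### A. The Cyclic BFGS Update

We keep vectors $u_1,\dots,u_n$ with time stamps $s_1,\dots,s_n$. Initially they are the standard basis, and all stamps are $0$. A *probe* at time $t$ does the following.

1) Obtain $H_tu_1$, and form $v=u_1/\|u_1\|_{H_t}$ and $\Pi=I-vv^TH_t$.
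2) Replace $(u_1,\dots,u_n)$ by $(\Pi u_2,\dots,\Pi u_n,v)$.
3) Replace $(s_1,\dots,s_n)$ by $(s_2,\dots,s_n,t)$.

This is a BFGS update of $B=(\sum_iu_iu_i^T)^{-1}$ in factored form [14]. Probing along randomly chosen columns of such a factor appears in [15]. Here we always use the oldest column.

**Lemma 1.** Under (2), for any schedule of probes, at every time $t$, both before and after a probe,

$$P_t:=\sum_ie^{-\delta(t-s_i)}u_iu_i^T\preceq H_t^{-1}\preceq\sum_ie^{\delta(t-s_i)}u_iu_i^T. \tag{4}$$

*Proof.* Equality holds at $t=0$, and by (2) the passage of one time step preserves (4). For a probe, apply the order-preserving map $X\mapsto\Pi X\Pi^T+vv^T$ to (4). This map fixes $H_t^{-1}$. Since $\Pi u_1=0$, it turns the two sums into the updated sums. ∎

In particular, the $u_i$ always form a basis.

**Theorem 3.** With one probe per step, the estimate $B_t$ after the probe satisfies

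$$e^{-(n-1)\delta}H_t\preceq B_t\preceq e^{(n-1)\delta}H_t .$$

No deterministic estimator that observes only one Hessian-vector product per step can guarantee a smaller exponent.

*Proof.* The bound follows from (4), because $t-s_i\le n-1$. For the converse, run the estimator on $H_t=I$, and take a unit vector $u$ orthogonal to its first $n-1$ queries. The two sequences $H_t=I+(e^{\pm\delta t}-1)uu^T$ give the same answers up to time $n-1$. At that time their curvatures along $u$ differ by the factor $e^{2(n-1)\delta}$. ∎

### B. Constrained and Non-Quadratic Costs

In this subsection only, let $f_t$ be twice continuously differentiable with positive definite Hessian on a convex set $\mathcal D_t$. Let $x_t^*$ minimize $f_t$ over a compact convex set $\mathcal X_t\subseteq\mathcal D_t$.

In each step, perform a probe by differencing two gradients along $u_1$, and let $H_t$ be the average Hessian on the probed segment. Then take the step of [1]:

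$$\hat x_t=\arg\min_{x\in\mathcal X_t}\ \nabla f_t(\hat x_{t-1})^T(x-\hat x_{t-1})+\tfrac12\|x-\hat x_{t-1}\|_{B_t}^2 .$$

We start from $\hat x_0=x_0^*$, in coordinates where $H_0=\nabla^2f_0(x_0^*)=I$.

**Corollary 1.** Suppose that $\mathcal D_t$ contains $\hat x_{t-1}$ and the probed segment, that $\|x_t^*-x_{t-1}^*\|_{H_t}\le\sigma$, and that

$$\nabla^2f_t(x)\preceq e^\delta\nabla^2f_s(x')\quad\text{whenever }|t-s|\le1,\ x\in\mathcal D_t,\ x'\in\mathcal D_s .$$

If $\lambda:=e^{n\delta}(e^{n\delta}-1)<1$, then $\|\hat x_t-x_t^*\|_{H_t}\le\lambda\sigma/(1-\lambda)$ for all $t$.

*Proof.* Put $d=x_t^*-\hat x_{t-1}$. Adding the optimality conditions of $\hat x_t$ and $x_t^*$, as in [1, Appendix], gives

$$\|\hat x_t-x_t^*\|_{B_t}\le\|B_t^{-1}(\nabla f_t(x_t^*)-\nabla f_t(\hat x_{t-1}))-d\|_{B_t}.$$

By Theorem 3, every average Hessian of $f_t$ is within $e^{\pm n\delta}$ of $B_t$. The right side is therefore at most $(e^{n\delta}-1)\|d\|_{B_t}$. Changing norms gives $\|\hat x_t-x_t^*\|_{H_t}\le\lambda(\|\hat x_{t-1}-x_{t-1}^*\|_{H_{t-1}}+\sigma)$. ∎

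### C. Tracking With One Gradient per Step

We return to (1) and (2). A single gradient at a distant point $Mu_1$ serves as a probe, as justified in Appendix A. Two further components are needed.

The first is Nesterov's method [16] with preconditioner $P_t$. A *run* of length $k$ from $x_0=\bar x_0$ occupies times $t+1,\dots,t+k$. With $\theta_i=2/(i+1)$, it computes

$$p_i=(1-\theta_i)x_{i-1}+\theta_i\bar x_{i-1},\qquad \Delta_i=\tfrac13P_t\nabla f_{t+i}(p_i),$$
$$x_i=p_i-\Delta_i,\qquad \bar x_i=\bar x_{i-1}-\Delta_i/\theta_i .$$

The second is an auxiliary estimate $w$ of the minimizer, initially $0$. Let $g$ be the most recent gradient measured at the current operation $x$. At each probe we update

$$w\leftarrow w-v\big((H_tv)^T(w-x)+v^Tg\big). \tag{5}$$

Both algorithms below start with $x=0$ and output the current $x$ at every step.

**Algorithm 1** (for $\alpha<1$). Repeat:

1) Perform a run of length $k$ from $x$, and replace $x$ by the result.
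2) Perform $k\ell$ probes.

**Algorithm 2** (for $1\le\alpha<3$). Repeat:

1) Perform a run of length $k$ from $w$, and replace $x$ by the result. Leave $w$ unchanged.
2) Do the following $k$ times: measure the gradient at $x$, then perform $\ell$ probes with the update (5).

The integers $k$ and $\ell$ are specified in Appendix A.

## V. Hard Instances

The lower bounds use a block of the Hessian that hides its minimizer for almost as many queries as it has dimensions.

**Lemma 2.** Fix $\varepsilon\in(0,1)$ and let $m$ be large. Consider a deterministic Borel rule that receives $b\in\mathbb R^m$ and adaptively requests at most $(1-\varepsilon)m$ products with a matrix $A$. Let at most $m$ test vectors be given. Then there are a symmetric $A$ and a vector $\zeta$ such that, with $b=A\zeta$ and $K(m)=Cm^2\ln m$:

- (a) $K(m)^{-1}I\preceq A\preceq I$, and at most $\lceil m/\ln m\rceil$ eigenvalues of $A$ are below $c/\ln^2m$.
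- (b) $\|\zeta\|_A=1$.
- (c) The distance in $\|\cdot\|_A$ from $\zeta$ to the span of the queries is at least $c$.
- (d) Every test vector $y$ satisfies $|y^T\zeta|\le\|y\|_2\|\zeta\|_2\ln m/\sqrt m$.

The proof, in Appendix B, adapts the hidden-Wishart argument of [10] to a singular Wishart matrix.

One such block, grown in directions that the algorithm has not queried, gives the finite lower bounds. Divergence is harder, because any one block can be learned in $n$ queries. Appendix C therefore uses an infinite sequence of blocks, each hiding a finer correction to one fixed minimizer. Each block grows during one epoch, waits during a second, and resists the algorithm during a third. Slowly varying shears conceal the finer corrections until their turn comes.

## VI. Conclusion and Future Directions

For deterministic algorithms that measure one gradient of a drifting quadratic per step, we found the critical update interval and the optimal error exponent below it. In this model, better Hessian estimation cannot extend the interval indefinitely. Cyclic BFGS is already the best possible estimator, and no algorithm keeps the cost gap bounded past $(3+o(1))\ln n/(n\nu)$.

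Several questions remain. We have not settled the case $\alpha=3$ or the power of randomization. Our one-gradient algorithms use distant probes, and the threshold may be smaller if all queries must be near the operation. Finally, our hard instances are general quadratics, and we do not claim that they arise from power networks. They show that a controller with such a guarantee past the critical interval must use something outside this model, such as knowledge of the network. It would be useful to know how much such knowledge is needed.

## Appendix A: Proof of the Upper Bounds

**Lemma 3.** Let $H\succ0$ and $\|g-Hx\|_{H^{-1}}\le\eta\|x\|_H$ with $\eta<1$. Then there is a symmetric $\tilde H$ with $\tilde Hx=g$ and $(1-\eta)H\preceq\tilde H\preceq(1+\eta)H$.

*Proof.* Take coordinates with $H=I$. If $g=x$, take $\tilde H=I$. Otherwise let $R$ be a symmetric orthogonal matrix that maps the direction of $x$ to that of $g-x$, and take $\tilde H=I+(\|g-x\|_2/\|x\|_2)R$. ∎

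*Probes from one gradient.* By (2), $\|z_t\|_{H_t}\le te^{\delta t/2}$ and $\|u_1\|_{H_t}\ge e^{-\delta t/2}\|u_1\|_2$. Take $M=n^2te^{\delta t}/\|u_1\|_2$. By Lemma 3, $\nabla f_t(Mu_1)/M=\tilde H_tu_1$ for some $\tilde H_t$ within a factor $1\pm n^{-2}$ of $H_t$.

Replace $H_t$ by $\tilde H_t$ at probe times. This increases $\delta$ by at most $3n^{-2}$ and changes drifts and errors by bounded factors. Running the algorithms with this larger $\delta$, we may assume that probes are exact.

**Lemma 4.** If $k\delta\le1$, then for every $y\in\mathbb R^n$ a run satisfies

$$\|x_k-z_{t+k}\|_{H_{t+k}}\le C\Big(\frac{\|x_0-y\|_{P_t^{-1}}}{k}+\|y-z_t\|_{H_t}+k\Big).$$

*Proof.* Take coordinates with $P_t/3=I$, and write $F_i=f_{t+i}$. By (2) and (4), each $F_i$ is $1$-smooth. The descent inequality and convexity give

$$F_i(x_i)\le(1-\theta_i)F_i(x_{i-1})+\theta_iF_i(y)+\tfrac{\theta_i^2}2\big(\|\bar x_{i-1}-y\|_2^2-\|\bar x_i-y\|_2^2\big).$$

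By (2), $F_i\le(1+1/k)e^\delta F_{i-1}+(1+k)/2\le e^{2/k}F_{i-1}+k$.

Put $\Phi_0=\frac12\|x_0-y\|_2^2$ and $\Phi_i=F_i(x_i)/\theta_i^2+\frac12\|\bar x_i-y\|_2^2$. Since $\theta_1=1$, and $(1-\theta_i)/\theta_i^2\le1/\theta_{i-1}^2$ for $i\ge2$,

$$\Phi_i\le e^{2/k}\Phi_{i-1}+k^3+kF_i(y).$$

Hence $F_k(x_k)\le4e^2\big(\Phi_0/k^2+k^2+\max_iF_i(y)\big)$. Bounding $F_i(y)$ by (3) completes the proof. ∎

*Analysis of Algorithm 1.* Take $\ell=\lceil1+n\delta\rceil$ and $k=\lceil C_1e^{n\delta}\rceil$, where $C_1$ is a large constant. If $n\delta\le\alpha\ln n$ with $\alpha<1$, then $k(\ell+1)\delta\le1$ for large $n$.

At the start of a run, all ages $t-s_i$ are at most $D=n+n/\ell+k$, and $\delta D\le n\delta+2$. By (4), $P_t^{-1}\preceq e^{2\delta D}H_t$. Let $E$ be the error at the start of a cycle. By Lemma 4 with $y=z_t$ and by (3), the error at the start of the next cycle is at most

$$C\big(e^{n\delta}E/k+k\ell\big)\le E/2+Ck\ell .$$

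Induction and (3) bound the error at all times by $Ck\ell$. This proves the upper bounds in Theorem 2(1), and in Theorem 1 for $\alpha<1$.

*The auxiliary estimate.* The update (5) can be written as

$$w^+-z_t=\Pi(w-z_t)+\xi v,\qquad \xi=v^T\big(H_t(x-z_t)-g\big).$$

In the basis $(u_i)$, a probe therefore deletes the first coordinate of $w-z_t$, keeps the others, and appends $\xi$. Consequently

$$w-z_t=\sum_{i=1}^n\xi_iu_i-\sum_{j=0}^{t-1}\psi_j. \tag{6}$$

Here $\xi_i$ is the value of $\xi$ at time $s_i$, or $0$ if $s_i=0$. The vector $\psi_j$ is the image of $z_{t-j}-z_{t-j-1}$ under the projections $\Pi$ of times $t-j,\dots,t$. It vanishes once $n$ projections have been applied.

If all ages at time $t$ are at most $D$, then

$$\|\psi_j\|_{H_t}\le e^{\delta j/2},\qquad \|\psi_j\|_{P_t^{-1}}\le e^{\delta(D-j/2)}. \tag{7}$$

The first bound holds because each $\Pi$ is an orthogonal projection for the Hessian of its own time. For the second, expand the increment as $\sum_ic_iu_i$ in the basis at time $t-j$, before any probe at that time. By (4), $\sum_ie^{-\delta(t-j-s_i)}c_i^2\le1$. Now $\|\psi_j\|^2_{P_t^{-1}}$ is the sum of $e^{\delta(t-s_i)}c_i^2$ over the coordinates that survive until time $t$. These have $t-s_i\le D$, which gives (7).

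With two gradients per step, query at $w$ and $w+u_1$, use $x=w$ in (5), and output the new $w$. Then every $\xi$ is zero. By (6) and (7), the error is at most $ne^{n\delta/2}$. This is at most $e^{5n\delta/2}$ when $n\delta\ge\frac12\ln n$, and Algorithm 1 covers smaller $n\delta$. This proves the upper bounds in Theorem 2(2).

*Analysis of Algorithm 2.* Take $\ell=\lceil\ln n\rceil$ and $k=\lfloor1/(\delta(\ell+2))\rfloor=n^{1-o(1)}$. A cycle lasts at most $1/\delta$ steps. At the start of a run all ages are at most $D=n(1+2/\ell)+1/\delta$, so $e^{\delta D}\le Cn^\alpha$.

Let $E$ bound the errors of all operations so far. The gradient used in (5) is at most $\ell$ steps old, so (2) gives $|\xi_i|\le C\ell(1+\delta E)$. Hence

$$\Big\|\sum_i\xi_iu_i\Big\|_{P_t^{-1}}\le C\sqrt n\,e^{\delta D/2}\ell(1+\delta E).$$

Define the real number $j_0$ by $e^{\delta j_0}=e^{\delta D}/k$, and apply Lemma 4 with $y=z_t-\sum_{j<j_0}\psi_j$. Use the first bound of (7) for $j<j_0$ and the second for $j\ge j_0$. Each geometric sum contributes at most $Ce^{\delta D/2}/(\delta\sqrt k)$.

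By (3), the error of the new operation, for as long as it is held, is at most

$$C\Big(\frac{\sqrt n\,e^{\delta D/2}\ell(1+\delta E)}{k}+\frac{e^{\delta D/2}}{\delta\sqrt k}+\frac1\delta\Big)\le n^{(\alpha-3)/2+o(1)}E+n^{(1+\alpha)/2+o(1)}.$$

For $1\le\alpha<3$ the coefficient of $E$ is eventually below $1/2$. Induction over the cycles proves the remaining upper bound in Theorem 1. ∎

## Appendix B: Proof of the Finite Lower Bounds

We use the following result [17, Theorem II.13]. If $N\ge N'$, the singular values of an $N\times N'$ standard Gaussian matrix lie in $[\sqrt N-\sqrt{N'}-s,\ \sqrt N+\sqrt{N'}+s]$ with probability at least $1-2e^{-s^2/2}$.

*Proof of Lemma 2.* Let $W$ be an $(m-1)\times m$ standard Gaussian matrix, and let $\beta$ be an independent uniform unit vector. Let $\zeta_0$ satisfy $W\zeta_0=0$ and $\beta^T\zeta_0=1$. Set

$$A=\frac{W^TW+\beta\beta^T}{10m},\qquad\zeta=\sqrt{10m}\,\zeta_0 .$$

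Then $b=\beta/\sqrt{10m}$, and (b) holds. The line through $\zeta$ is uniformly distributed, so (d) holds with probability $1-o(1)$ by concentration on the sphere.

For (a), apply the quoted result to $W^T$ and to the first $m-\lceil m/\ln m\rceil$ columns of $W$. With probability $1-o(1)$, this gives $A\preceq I$ and the eigenvalue count. For the least eigenvalue, note that

$$\begin{bmatrix}W\\ \beta^T\end{bmatrix}^{-1}=\big[(I-\zeta_0\beta^T)W^+,\ \ \zeta_0\big].$$

The quantity $\|W^+\|_F^2$ is the sum of the inverse squared distances from each row of $W$ to the span of the other rows. Each squared distance has law $\chi_2^2$, whose density is at most $1/2$. Truncation at $1/(10m)$ and Markov's inequality give $\|W^+\|_F^2\le Cm\ln m$ with probability at least $0.9$.

Given $W$, each of the events $\|\zeta_0\|_2\le C\sqrt m$ and $\|\beta^TW^+\|_2^2\le10\|W^+\|_F^2/m$ has probability at least $0.9$. On these three events the displayed inverse has squared norm at most $Cm\ln m$. This proves (a).

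For (c), condition on $\beta$, so that products with $A$ are equivalent to products with $W^TW$. Orthonormalize the queries, adding a new direction whenever a query is redundant, and collect them in a matrix $V$. The squared distance from $\zeta$ to the range of $V$ is

$$\min_{x\in\operatorname{range}V}\ \|Wx\|_2^2+(1-\beta^Tx)^2=\frac1{1+\Gamma},\qquad \Gamma=\beta^TV(V^TW^TWV)^{-1}V^T\beta .$$

We compute $\Gamma$ by Gaussian elimination in the order of the queries. Suppose that $d$ directions remain. Given the answers so far, the remaining Schur complement is a $d\times d$ Wishart matrix with $d-1$ degrees of freedom, and the reduced right side $r$ is known. Initially $r=\beta$.

To verify this inductively, rotate the next query to the first coordinate. It reveals a pivot $\chi^2\sim\chi^2_{d-1}$ and an off-diagonal column $\chi g$, where $g\sim N(0,I_{d-1})$ is independent of $\chi$. The next Schur complement is the Gram matrix of the other Gaussian columns after projection orthogonally to the first. It is therefore Wishart with $d-2$ degrees of freedom and independent of $(\chi,g)$.

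This step adds $r_1^2/\chi^2$ to $\Gamma$ and replaces $r$ by $r'=r_{2:d}-r_1g/\chi$. Since $\mathbb E\chi^{-2}=1/(d-3)$, the conditional expectation of $\|r'\|_2^2$ is at most $(1+\frac2{d-3})\|r\|_2^2$. Throughout, $d-3\ge\varepsilon m/2$. Hence $\mathbb E\Gamma\le2e^{4/\varepsilon}/\varepsilon$, and (c) holds with probability at least $0.9$.

All four properties therefore hold together with positive probability. ∎

**Lemma 5.** Fix $\varepsilon\in(0,1)$, let $m\le n$ be large, and put $T=\lfloor(n-m)/q\rfloor$. If $K(m)\le e^{2\delta T}$ and $q\tau+1\le(1-\varepsilon)m$, then

$$\mathcal E_q(n,\delta)\ge c\sum_{i=0}^{\tau-1}e^{\delta i/2}.$$

*Proof.* Run the algorithm for $T$ steps on $H_t=e^{\delta t}I$, $z_t=0$. Let $U$ be an $m$-dimensional subspace orthogonal to all its queries. For $A$ and $\zeta$ on $U$, consider the instance

$$H_t=e^{\delta t}(A^{t/T}\oplus I),\quad z_t=0\qquad(t\le T),$$
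$$H_t=e^{\delta t}(A\oplus I),\quad z_t=z_{t-1}+e^{-\delta t/2}\zeta\qquad(t>T).$$

The answers up to time $T$ are unchanged. Each later answer is determined by $b=A\zeta$ and one product with $A$.

Apply Lemma 2 to the next $\tau$ steps, counting the projection of $\hat x_{T+\tau}$ on $U$ as one more query. Properties (a) and (b) give (2). Property (c) shows that the error at time $T+\tau$ is at least $c\,e^{\delta(T+\tau)/2}\sum_{t=T+1}^{T+\tau}e^{-\delta t/2}$. ∎

It remains to choose the parameters. Except in the second case below, take $\varepsilon=1/2$.

- For Theorem 2(1), take $m=\lfloor c_1e^{n\delta}/\sqrt{n\delta}\rfloor$ with $c_1$ small, and $\tau=\lfloor m/2\rfloor-1$. Since $\delta m\le1$ for large $n$, we have $K(m)\le e^{2\delta(n-m)}$, and so $\mathcal E_1\ge cm$. This also proves Theorem 1 for $\alpha<1$, and its lower bound for $\alpha=1$ by monotonicity.
- For $\alpha>1$, take $m=\lfloor(1-1/\alpha-\varepsilon)n\rfloor$ and $\tau=\lfloor(1-\varepsilon)m\rfloor-1$. Then $e^{2\delta T}\ge n^{2+2\alpha\varepsilon}\ge K(m)$, and $\mathcal E_1\ge c\,e^{\delta\tau/2}/\delta$. Letting $\varepsilon\to0$ after $n\to\infty$ gives the exponent $(1+\alpha)/2$.
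- For Theorem 2(2) with $n\delta\ge4q\ln n$, take $m=\lfloor n/2\rfloor$ and $\tau=\lfloor n/(5q)\rfloor$, which gives $\mathcal E_q\ge c\,e^{\delta(\tau-1)/2}$. Otherwise take $m=\lfloor e^{n\delta/(8q)}\rfloor$ and $\tau=\lfloor m/(3q)\rfloor$, which gives $\mathcal E_q\ge c\tau$. ∎

## Appendix C: Proof of Divergence for $\alpha>3$

Choose $\varepsilon,\gamma\in(0,1/2)$ with $\alpha(1-\varepsilon)/3>1+2\gamma$. Set

$$\tau=\lfloor(1-\varepsilon)n/3\rfloor,\quad m=\lfloor n/3\rfloor,\quad \delta'=\delta-1/n,\quad L=n^{\gamma/2},\quad r_j=r_0n^{-(1+\gamma)j/2},$$

where $r_0=e^{-\delta(2\tau+1)}$. We use Lemma 2 with $\varepsilon/2$, and write $K=K(m)=n^{2+o(1)}$. For large $n$,

$$e^{\delta'\tau}\ge n^{1+2\gamma},\qquad K\le e^{2\delta'\tau}. \tag{8}$$

All estimates below are uniform in time.

*Epoch* $j\ge1$ consists of the times $t=(j-1)\tau+i$ with $1\le i\le\tau$. Its *window* is its last $\tau_0=\lceil\tau/\ln n\rceil$ times. Put $\omega_t=\max\{0,(i-\tau+\tau_0)/\tau_0\}$, which is zero outside the window and rises to $1$ across it.

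We first specify the answers given to the algorithm. We then construct one instance of (2) that produces all of them.

**Step 1: The answers.** We construct matrices $G_j\succ0$, vectors $\zeta_j$ and covectors $a_j$. For $j\le2$, let $G_j=I$ and $\zeta_j=a_j=0$. Write $z^j=\sum_{i\le j}\zeta_i$. A query $x_t$ in epoch $j$ is answered by $e^{\delta't}g_t$, where

$$d_t=\big(I+(1-\omega_t)\zeta_ja_{j-1}^T\big)(x_t-z^j),\qquad y_t=G_jd_t,\qquad g_t=\big(I+(1-\omega_t)a_{j-1}\zeta_j^T\big)y_t. \tag{9}$$

Let $k\ge3$, and suppose that the earlier epochs have been constructed. Put

$$Q_{k-1}=\sum_{i=2}^{k-1}L^{i-k+1}G_i .$$

Call an eigenvalue of $G_{k-1}^{-1}Q_{k-1}$ *light* if it is at most $2$, and *heavy* otherwise. In the span of the light eigenvectors, choose an $m$-dimensional subspace $U_k$ annihilated by the following covectors:

- $y_t$, for $t$ in epochs $k-1$ and $k-2$;
- $y_t$, for $t$ in the windows of epochs $k-3$ and $k-4$, when these exist;
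- $G_{k-1}\zeta_{k-1}$, $a_{k-1}$, $a_{k-2}$ and $a_{k-3}$.

These are $2\tau+o(n)$ conditions. Step 2 shows, as part of the same induction, that only $o(n)$ eigenvalues are heavy. So $U_k$ exists.

In coordinates where $G_{k-1}=I$, we take $G_k=A_k\oplus I$ and $\zeta_k=r_k\zeta$, where $(A_k,\zeta)$ comes from Lemma 2 on $U_k$. To see that the lemma applies, let $t$ be in epoch $k$, and put $p=x_t-z^{k-1}$ and $\lambda=1-(1-\omega_t)a_{k-1}^Tp$. Then

$$d_t=p-\lambda\zeta_k,\qquad y_t=G_kp-\lambda r_kb,\qquad \zeta_k^Ty_t=r_kb^Tp-\lambda r_k^2 .$$

Thus each answer is determined by $b$ and the product of $A_k$ with the projection of $p$ on $U_k$. We count the projection of $\hat x_{k\tau}-z^{k-1}$ as one more query. As test vectors we use the projections on $U_k$ of the $y_t$ of epoch $k-3$. The lemma gives

$$G_k\preceq G_{k-1}\preceq KG_k,\qquad\|\zeta_k\|_{G_k}=r_k. \tag{10}$$

Let $\zeta_k^\perp\in U_k$ be the component of $\zeta_k$ that is $G_k$-orthogonal to the projected queries, and define

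$$a_k=-G_k\zeta_k^\perp/\|\zeta_k^\perp\|_{G_k}^2 .$$

For every query $x$ of epochs $k-1$ and $k$, and for $x=\hat x_{k\tau}$,

$$a_k^T(x-z^{k-1})=0,\qquad a_k^T(x-z^k)=1. \tag{11}$$

For epoch $k$ this is the definition of $a_k$. For epoch $k-1$, the covector $G_{k-1}(x_t-z^{k-1})$ is a combination of $y_t$ and $G_{k-1}\zeta_{k-1}$, so it annihilates $U_k$.

The following observation will be used repeatedly. If $G_{k-1}x$ annihilates $U_k$, then $G_kx=G_{k-1}x$, and the same holds with any power of $A_k$ in place of $A_k$. Since $a_k$ annihilates $U_{k+1}$, $U_{k+2}$ and $U_{k+3}$, Lemma 2(c) gives

$$\|a_k\|_{G_{k+3}^{-1}}=\|a_k\|_{G_k^{-1}}\le C/r_k. \tag{12}$$

**Step 2: Few eigenvalues are heavy.** We have $Q_2=G_2$ and $Q_k=G_k+Q_{k-1}/L$. The light and heavy spaces at stage $k-1$ are orthogonal for both $G_{k-1}$ and $Q_{k-1}$, and $G_k$ differs from $G_{k-1}$ only on the light space. Each heavy eigenvalue $\mu$ therefore becomes $1+\mu/L$.

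On the old light space, $Q_k\preceq G_k+(2/L)G_{k-1}$. By Lemma 2(a), this space produces at most $\lceil m/\ln m\rceil$ new heavy eigenvalues, each at most $1+2K/L$. Such an eigenvalue becomes light after $O(1/\gamma)$ epochs. Hence at most $O(n/\ln n)$ eigenvalues are heavy at any stage.

**Step 3: Sizes of the future corrections.** Since $\zeta_k$ lies in the light space, (10) gives

$$\|\zeta_k\|_{G_i}^2\le2L^{k-1-i}Kr_k^2\qquad(2\le i\le k-1).$$

Hence $\rho_k=\sum_{i\ge k}\zeta_i$ converges, and $\|\rho_{j+l}\|_{G_{j+1}}\le CL^{(l-2)/2}\sqrt K\,r_{j+l}$ for $l\ge2$. Put $\eta=n^{-\gamma/2}$. For large $n$, in the norm of $G_{j+1}$,

$$\|\rho_{j+2}\|\le\eta r_j,\qquad\|\rho_{j+3}\|\le\eta r_{j+1},\qquad\|\rho_{j+4}\|\le\frac{\eta r_j}n,\qquad\|\rho_{j+5}\|\le\frac{\eta r_{j+1}}n. \tag{13}$$

For $t=(j-1)\tau+i$, define $\hat G_t=A_{j+2}^{i/\tau}\oplus I$ in the coordinates where $G_{j+1}=I$, and set $\hat G_0=I$. By (8),

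$$G_{j+2}\preceq\hat G_t\preceq G_{j+1},\qquad e^{-2\delta'}\hat G_{t-1}\preceq\hat G_t\preceq\hat G_{t-1}. \tag{14}$$

From now on $t$ lies in epoch $j$. We write $\|\cdot\|$ for the vector and operator norms of $\hat G_t$, and $\|\cdot\|_*$ for the dual norm. The bounds (13) hold in this norm. By (10), (12) and (14),

$$\|\zeta_j\|\le r_j,\qquad\|\zeta_{j+1}\|\le r_{j+1},\qquad\|a_l\|_*\le C/r_l\quad(l=j-1,j,j+1). \tag{15}$$

In the window, $\|\zeta_{j+2}\|\le K^{\tau_0/(2\tau)}r_{j+2}\le Cr_{j+2}$. Together with (13), this gives

$$\|\rho_{j+2}\|\le2\eta r_{j+1}\qquad\text{whenever }\omega_t>0. \tag{16}$$

Since $y_t$ annihilates $U_{j+1}$ and $U_{j+2}$, we have $\hat G_td_t=G_{j+2}d_t=y_t$. In particular, $\|y_t\|_*=\|y_t\|_{G_{j+2}^{-1}}=\|d_t\|$. Lemma 2(d) now gives

$$|\zeta_{j+3}^Ty_t|\le\frac{\ln m}{\sqrt m}\sqrt K\,r_{j+3}\|d_t\|\le\frac{\eta r_j}n\|d_t\|. \tag{17}$$

**Step 4: The shears.** Put $\bar a_t=(1-\omega_t)a_j+\omega_ta_{j+1}$, and define

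$$S_t=I+(1-\omega_t)\zeta_ja_{j-1}^T+\zeta_{j+1}a_j^T+\rho_{j+2}\bar a_t^T,\qquad M_t=S_t^T\hat G_tS_t,$$

with $S_0=M_0=I$. By (13), (15) and (16), $\|S_t-I\|\le C\eta$.

The value of $S_t$ at the end of epoch $j$ is $I+\zeta_{j+1}a_j^T+\rho_{j+2}a_{j+1}^T$, which is also its value at the start of epoch $j+1$. So $S_t$ changes only within windows, where

$$\|S_t-S_{t-1}\|\le C\eta/\tau_0=o(1/n).$$

Together with (14), this yields

$$e^{-2\delta'-o(1/n)}M_{t-1}\preceq M_t\preceq e^{o(1/n)}M_{t-1}. \tag{18}$$

**Step 5: One minimizer explains all the answers.** Set $z_t=0$ in epochs $1$ and $2$, and $z_t=\rho_3$ afterwards. Write $e_t=x_t-z_t$. We claim that

$$\|M_te_t-g_t\|_*\le\frac{C\eta}n\|d_t\|. \tag{19}$$

We use the decomposition

$$M_te_t-g_t=S_t^T\hat G_t(S_te_t-d_t)+(S_t^Ty_t-g_t).$$

Consider the first term. For $j\le2$, (11) gives $S_te_t=x_t=d_t$. For $j\ge3$, put $\epsilon_l=a_l^T\rho_{l+1}=a_l^T\rho_{l+4}$. By (12) and (13), $|\epsilon_l|\le C\eta/n$. Using $e_t=x_t-z^j-\rho_{j+1}$ and (11), we obtain

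$$S_te_t-d_t=-(1-\omega_t)\epsilon_{j-1}\zeta_j-\epsilon_j\zeta_{j+1}-\big((1-\omega_t)\epsilon_j+\omega_t\epsilon_{j+1}\big)\rho_{j+2}.$$

This has norm at most $C\eta r_j/n$. By (11) and (15), $\|x_t-z^j\|\ge cr_j$. The matrix defining $d_t$ in (9) is within $o(1)$ of $I$, so $\|d_t\|\ge cr_j$ as well. Therefore

$$\|S_te_t-d_t\|\le\frac{C\eta}n\|d_t\|. \tag{20}$$

For the second term, $\zeta_{j+1}^Ty_t=\zeta_{j+2}^Ty_t=0$ gives

$$S_t^Ty_t-g_t=\bar a_t\,(\rho_{j+3}^Ty_t).$$

Outside the window, $\|\bar a_t\|_*\le C/r_j$, and (13) and (17) give $|\rho_{j+3}^Ty_t|\le2\eta r_j\|d_t\|/n$. In the window, $\|\bar a_t\|_*\le C/r_{j+1}$, and $y_t$ also annihilates $U_{j+3}$ and $U_{j+4}$. There (13) gives

$$|\rho_{j+3}^Ty_t|=|\rho_{j+5}^Ty_t|\le\eta r_{j+1}\|d_t\|/n .$$

This proves (19).

**Step 6: Conclusion.** By (19), (20) and $\|S_t-I\|\le C\eta$,

$$\|g_t-M_te_t\|_{M_t^{-1}}\le\frac{C\eta}n\|e_t\|_{M_t}.$$

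Lemma 3 supplies $\tilde M_t$ within a factor $1\pm C\eta/n$ of $M_t$ such that $\tilde M_te_t=g_t$. Define $H_t=e^{\delta't}\tilde M_t$.

The gradient of (1) at $x_t$ is now exactly the answer given in Step 1. The algorithm is deterministic, so on this instance it makes the same queries and outputs the same operations. By (18) and $\delta=\delta'+1/n$, the Hessians satisfy (2). The minimizer moves only at time $2\tau+1$, by a distance at most $Ce^{\delta(2\tau+1)/2}r_3\le1$. The instance is therefore admissible.

Finally, let $t=j\tau$ with $j\ge3$. By (11), $a_j^T(\hat x_t-z_t)=1-\epsilon_j\ge1/2$. Hence (15) and (8) give

$$\|\hat x_t-z_t\|_{H_t}\ge c\,e^{\delta'j\tau/2}r_j\ge c\,r_0\,n^{\gamma j/2},$$

which grows exponentially in $j$. This completes the proof of Theorem 1. ∎

## References

[1] Y. Tang, K. Dvijotham, and S. Low, "Real-time optimal power flow," *IEEE Trans. Smart Grid*, vol. 8, no. 6, pp. 2963–2973, 2017.

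[2] E. Dall'Anese and A. Simonetto, "Optimal power flow pursuit," *IEEE Trans. Smart Grid*, vol. 9, no. 2, 2018.

[3] L. Madden, S. Becker, and E. Dall'Anese, "Bounds for the tracking error of first-order online optimization methods," arXiv:2003.02400, 2020.

[4] B. Van Scoy and G. Bianchin, "Temporal variabilities limit convergence rates in gradient-based online optimization," arXiv:2510.12512, 2025.

[5] A. Lesage-Landry, J. A. Taylor, and I. Shames, "Second-order online nonconvex optimization," arXiv:2001.10114, 2020.

[6] Q. Jin and A. Mokhtari, "Affine-invariant global non-asymptotic convergence analysis of BFGS under self-concordance," arXiv:2507.00361, 2025.

[7] J. Dunagan and N. J. A. Harvey, "Iteratively constructing preconditioners via the conjugate gradient method," in *Proc. ACM Symp. Theory Comput.*, 2007.

[8] A. Vladu, "Interior point methods with a gradient oracle," in *Proc. ACM Symp. Theory Comput.*, 2023.

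[9] "Error bounds for diagonal metric updates from secant information," arXiv:2612.36227, 2026.

[10] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," in *Proc. Conf. Learn. Theory*, 2020.

[11] M. Dereziński, E. N. Epperly, and R. A. Meyer, "The matrix-vector complexity of $Ax=b$," arXiv:2602.04842, 2026.

[12] G. Zames, L. Lin, and L. Y. Wang, "Fast identification $n$-widths and uncertainty principles for LTI and slowly varying systems," *IEEE Trans. Autom. Control*, vol. 39, no. 9, 1994.

[13] L.-L. Xie and L. Guo, "How much uncertainty can be dealt with by feedback?" *IEEE Trans. Autom. Control*, vol. 45, no. 12, 2000.

[14] M. J. D. Powell, "Updating conjugate directions by the BFGS formula," *Math. Program.*, vol. 38, 1987.

[15] R. M. Gower and P. Richtárik, "Randomized quasi-Newton updates are linearly convergent matrix inversion algorithms," *SIAM J. Matrix Anal. Appl.*, vol. 38, no. 4, 2017.

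[16] Y. Nesterov, "A method of solving a convex programming problem with convergence rate $O(1/k^2)$," *Soviet Math. Dokl.*, vol. 27, 1983.

[17] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1. Amsterdam, The Netherlands: North-Holland, 2001.
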